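# Recommending Paths in Plain Sight: What If Users See the Last $k$ Trips?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation platform that learns from its users must sometimes send one of them along a path that looks bad. For a network with one safe path and one hidden two-state Markov path, Li, Courcoubetis and Duan showed that users accept this if past reports are hidden. The routes that users take are much harder to hide. We ask what a platform can achieve when each user sees the routes of her $k$ predecessors.

We prove that the price of anarchy of the best payment-free mechanism is exactly $k+1$. The upper bound holds for any report noise and uses *decoys*: the platform sometimes avoids a path that it believes to be good, so that a return to the path does not reveal an experiment. When the stochastic path is worse on average, such avoidance is necessary for every $k\ge1$. In this case we also find the optimal mechanism for noiseless reports, and the exact window length beyond which no mechanism gains anything from the path. For slowly changing paths, the same threshold holds asymptotically at every noise level.

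## I. Introduction

Applications such as Waze learn the condition of a road only when somebody drives on it. A road abandoned after a bad report must eventually be tried again, and no driver wants to be the one who tries it. Li, Courcoubetis and Duan [1] resolve this conflict with an information restriction mechanism (IRM). The platform hides all reports and shows each user only her own recommendation. A user cannot tell exploration from exploitation, so she follows the optimal policy, and the price of anarchy (PoA) is 1.

However, a driver can watch the cars ahead of her, or open the application a little before she leaves. If the platform has been avoiding a road and now sends her there, she knows that no fresh report can have prompted the change. In this paper we keep the reports hidden, let every user see the last $k$ routes, and determine what this costs.

Pooling exploration with exploitation goes back to Kremer, Mansour and Perry [2]. Bahar, Smorodinsky and Tennenholtz [3], [4] observed that seeing even one predecessor breaks such schemes, and restored asymptotic optimality when visibility is limited. Their unknown state is fixed, so exploration eventually ends. With a Markov state it never ends, and a bounded window causes a permanent loss. Uncertainty about one's position in the queue, which we inherit from [1], is also used in [5] to obtain approximate incentive compatibility.

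Among models with changing states, Kovbasyuk and Spagnolo [6] show that unlimited feedback records destroy a market whose sellers are bad on average, and they design records that sustain trade. Our collapse result is related to theirs, but it occurs with all feedback hidden and with a finite record that the designer cannot erase. Meigs et al. [7] and Li and Duan [8] let users observe the previous period's flows in congestion games, and [8] obtains PoA $1+1/(4N+3)$ with $N$ stochastic paths. In those models the planner keeps some traffic on the stochastic paths in every period, so it never has to conceal a return to an abandoned path. Our main contributions are:

- We show that IRM fails already for $k=1$. If the stochastic path is worse on average, any platform that keeps using it must sometimes recommend the safe path against its own belief.
- We propose a decoy mechanism whose cost is at most $k+1$ times the optimum, and prove that no mechanism has a better guarantee.
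- For noiseless reports and a path that is worse on average, we find the best mechanism and the exact value of $k$ at which its gain vanishes. On slowly changing paths, a window of length $k$ multiplies the cost of learning by $\sqrt{k+1}$.
- We show that the collapse threshold remains asymptotically exact for noisy reports.

Section II gives the model and Section III examines the optimal platform. Section IV presents the decoy mechanism and the PoA. Section V derives the best mechanism, Section VI extends its threshold to noisy reports, and Section VII concludes.

## II. System Model and Problem Formulation

### A. Network Model

We use the model of [1], without its symmetry assumption. At each epoch $t=1,2,\dots$ one user takes path P1 or P2. The state $S_t\in\{L,H\}$ of P1 is a stationary Markov chain that leaves $L$ with probability $a>0$ and leaves $H$ with probability $b>0$. As in [1], the correlation $\rho=1-a-b$ is nonnegative. The stationary probability of $H$ is $\bar x=a/(a+b)$.

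A user of P1 meets a hazard of cost $c$ with probability $p_H$ in state $H$ and $p_L<p_H$ in state $L$. She reports the outcome to the platform. Reports are *noiseless* if $p_H=1$ and $p_L=0$. The expected costs are $c_H=p_Hc$ and $c_L=p_Lc$. Path P2 costs $c_M$ and yields no report. We assume $c_L<c_M<c_H$, since otherwise one path is always best.

We shift and rescale costs so that
$$c_L=0,\qquad c_M=1,\qquad c_H=C>1 .$$
This preserves incentives, and an upper bound on a cost ratio in these units implies the same bound in the original units.

Let $x_t$ be the platform's probability of $S_t=H$ before trip $t$. Then P1 has expected cost $Cx_t$, and the myopic threshold is $\hat x=1/C$. Thus P1 is *worse on average* when $\bar x>\hat x$. Between reports, beliefs move by
$$\tau(x)=a+\rho x=\bar x+\rho(x-\bar x).$$

A trip on P1 is a *visit* and a trip on P2 is a *rest*. A *lag* is the time from one visit to the next. A policy chooses each route from past routes, past reports and private coins.

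### B. User Information Model

Each user knows the policy and sees her recommendation and the routes of her $k$ predecessors. As in [1], she does not know her position and reasons with steady-state frequencies. We write $\ell=k+1$ throughout.

Route sequences are words over $\{\mathtt1,\mathtt2\}$, and $\mathtt2^j$ denotes $j$ consecutive rests. For a nonempty word $w$, let $I_t(w)$ indicate that $w$ ends at epoch $t$, and set
$$f(w)=\lim_{N\to\infty}\frac1N E\sum_{t\le N}I_t(w),\qquad e(w)=\lim_{N\to\infty}\frac1N E\sum_{t\le N}(Cx_t-1)I_t(w). \tag{1}$$
A policy is *steady* if all these limits exist, and $(f,e)$ is its *profile*. Its average cost is $J=1+e(\mathtt1)$.

**Definition 1.** A steady policy is *$k$-incentive compatible* ($k$-IC) if $e(w\mathtt1)\le0\le e(w\mathtt2)$ for every word $w$ of length $k$.

Richer messages cannot relax these constraints. If users best respond to the last $k$ routes and any further messages, averaging over those messages gives Definition 1.

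Let $J^*$ be the least average cost of a steady policy, and $J_k$ that of a $k$-IC policy. We measure efficiency by
$$PoA_k=\sup J_k/J^*,$$
where the supremum is over all network parameters. Average cost is the appropriate criterion because steady-state incentives do not constrain any finite initial period.

We have $|e(w)|\le Cf(w)$ and $e(w)=e(\mathtt1w)+e(\mathtt2w)$. In particular, $k$-IC implies $(k-1)$-IC. Since the conditional mean of $x_{t+1}$ is $\tau(x_t)$ under either route,
$$e(w\mathtt1)+e(w\mathtt2)=\rho\,e(w)+(1-\rho)(C\bar x-1)f(w). \tag{2}$$
The next result lets us mix policies and pass to limits.

**Proposition 1.** *The set $\mathcal F$ of profiles is convex and compact under pointwise convergence. Suppose that for each $M$ we have a policy and a stopping time $N_M\in[M,DM]$, with $D$ constant. Form the ratios in (1) by summing up to $N_M$ and dividing by $EN_M$. Then every limit point as $M\to\infty$ lies in $\mathcal F$.*

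The proof is in Appendix A.

## III. The Optimal Platform under Observation

Fix a discount factor $\beta\in(0,1)$. The optimal platform of [1] has value function $V(x)=\min\{Q(x,1),Q(x,2)\}$, where
$$Q(x,1)=Cx+\beta E[V(\tau z)],\qquad Q(x,2)=1+\beta V(\tau x),$$
and $z$ is the posterior after a report at belief $x$. Its policy $\pi_{opt}$ visits on $\mathcal X_1=\{x:Q(x,1)\le Q(x,2)\}$. Both $\pi_{opt}$ and the myopic policy visit whenever P1 looks strictly better. This property alone is fatal.

**Proposition 2.** *Let $\bar x>\hat x$ and $k\ge1$. A $k$-IC policy that visits whenever $x_t<\hat x$ has $f(\mathtt1)=0$.*

*Proof.* If $\mathtt{21}$ ends at $t$, then $x_{t-1}\ge\hat x$, so $x_t\ge\tau(\hat x)>\hat x$. Hence $e(\mathtt{21})\le0$ forces $f(\mathtt{21})=0$. The words $\mathtt{12}$ and $\mathtt{21}$ alternate, so $f(\mathtt{12})=0$ too. Now (2) with $w=\mathtt1$ gives $e(\mathtt1)=(C\bar x-1)f(\mathtt1)$, and $e(\mathtt1)\le0$ completes the proof. ∎

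A useful platform must therefore insert additional rests. To bound their cost, define the *regret* of route $i$ as $r(x,i)=Q(x,i)-V(x)$.

**Proposition 3.** *Let $\gamma=J^*+(1-\beta)/a$.*

1. $[0,\hat x]\subseteq\mathcal X_1$.
2. $r(x,2)\le1$ *for every* $x$.
3. $r(x,2)\le C\tau(x)$ *if* $x\ge\max\{\hat x,\bar x\}$.
4. *For any policy and bounded stopping time $N$,*
$$E[\text{total cost up to }N]\le\gamma\,EN+E[\text{total regret up to }N]+1/a .$$

The proof is in Appendix B. Part 1 is from [1]. Part 2 says that a rest loses at most one unit, even after accounting for the report it forgoes.

## IV. Decoy Mechanism and PoA

Call a visit an *entry* if it follows at least $k$ consecutive rests. A user asked to enter cannot see how long P1 has been avoided, or why. We use this to pool experiments with returns from unnecessary absences.

**Definition 2 (Decoy Mechanism).** The platform hides all reports and starts with a visit. After a visit with posterior $z$, it computes
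$$m(z)=\min\{n\ge1:\tau^nz\le\hat x\},\qquad s(z)=\min\{n\ge\ell:\tau^nz\in\mathcal X_1\},$$
with $\min\emptyset=\infty$. It chooses the next lag by the *plain rule* $\min\{m(z),s(z)\}$ or by the *decoy rule* $s(z)$.

The probability of each rule is set in the proof of Theorem 5. By Proposition 3, the mechanism has the following properties however the rules are chosen:

- Every visit after the first has zero regret.
- Every rest beyond the $k$th in a row has zero regret and belief above $\hat x$.
- Under the plain rule, every rest has belief above $\hat x$.

Decoys create a new difficulty, because a user who is told to rest may suspect a decoy and take P1. The following criterion handles this.

**Proposition 4.** *Let $\bar x\ge\hat x$ and $k\ge1$. A profile is $k$-IC if:*

- (a) $f(\mathtt1\mathtt2^j\mathtt1)=0$ *for* $1\le j<k$;
- (b) $e(w)\le0$ *when $w$ ends in $\mathtt{11}$, and $e(w)\ge0$ when $w$ ends in $\mathtt2^{k+1}$ or in $\mathtt{11}\mathtt2^j$ with $1\le j\le k$;*
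- (c) $e(\mathtt2^k\mathtt1)=0$.

*Proof.* A word of length $k+1$ ending in $\mathtt1$ either ends in $\mathtt{11}$, has frequency zero by (a), or equals $\mathtt2^k\mathtt1$. So recommendations of P1 are followed.

For $0\le j<k$, identity (2) gives
$$e(\mathtt2^k\mathtt1\mathtt2^{j+1})\ge\rho\,e(\mathtt2^k\mathtt1\mathtt2^j)-e(\mathtt2^k\mathtt1\mathtt2^j\mathtt1).$$
Here $e(\mathtt2^k\mathtt1\mathtt2^j\mathtt1)\le0$, by (b) if $j=0$ and by (a) otherwise. Induction from (c) yields $e(\mathtt2^k\mathtt1\mathtt2^j)\ge0$ for all $j\le k$.

Now consider the words of length $k+1$ ending in $\mathtt2$, splitting $\mathtt1\mathtt2^k$ into $\mathtt{11}\mathtt2^k$ and $\mathtt{21}\mathtt2^k$. Those not covered by (b) end in $\mathtt{21}\mathtt2^j$ with $1\le j\le k$. By (a), each either has frequency zero or has the same value of $e$ as $\mathtt2^k\mathtt1\mathtt2^j$. ∎

The reason for the factor $k+1$ is as follows. Each entry is preceded by at most $k$ units of regret. If entering users are exactly indifferent, an entry and its preceding rests cost at least $k+1$ on average. Regret is then at most a fraction $k/(k+1)$ of the total cost.

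**Theorem 5.** *For all parameters and all $k\ge0$, we have $J_k\le(k+1)J^*$. Moreover, $PoA_k=k+1$.*

*Proof.* For $k=0$, note that $e(\mathtt1)=J-1$ and $e(\mathtt2)=C\bar x-J$. An optimal policy is no worse than either constant policy, so it is $0$-IC. This is the average-cost version of the result of [1].

Let $k\ge1$. It suffices to find a $k$-IC profile with $J\le\ell\gamma$, since $\gamma\to J^*$ as $\beta\to1$.

**Case 1: $\bar x\ge\hat x$.** Always resting is $k$-IC and costs 1, so assume $\gamma<1/\ell$. In this case $m(z)\in\{1,\infty\}$, because a belief above $\hat x$ stays above it while the platform rests.

Run the mechanism once with only the plain rule and once with only the decoy rule. By Proposition 1, take a limit profile of each. Both satisfy (a) and (b), since the corresponding statements hold at every epoch. By Proposition 3, both also satisfy
$$J\le\gamma+k f(\mathtt2^k\mathtt1). \tag{3}$$

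Under the plain rule every entry has belief above $\hat x$, so $e(\mathtt2^k\mathtt1)\ge0$. Under the decoy rule every visit after the first is an entry, and entries have frequency at most $1/\ell$. Hence
$$1+e(\mathtt2^k\mathtt1)=J\le\gamma+k/\ell<1 .$$

Some mixture of the two profiles therefore satisfies (c). It is $k$-IC by Proposition 4 and still satisfies (3). Its entries cost 1 on average and each follows $k$ rests, so $J\ge\ell f(\mathtt2^k\mathtt1)$. Thus $J\le\gamma+kJ/\ell$, that is, $J\le\ell\gamma$.

**Case 2: $\bar x<\hat x$.** Now $\tau$ maps $[0,\hat x]$ into $[0,\hat x)$, and all lags are at most $\max\{\ell,m(1)\}<\infty$. Also,
$$\tau^{s(z)}z\le\tau^\ell z. \tag{4}$$
Indeed, if $s(z)>\ell$ then $\tau^\ell z>\hat x>\bar x$, and further iterates decrease.

*Construction.* Let $h_i$ list the lags before visit $i$, each truncated at $\ell$. This list determines the word of length $k+1$ seen at visit $i$, and the word seen at the $j$th rest after it for each $j\le k$. We choose the rules recursively so that
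$$E[\text{belief at visit }i\mid h_i]\le\hat x . \tag{5}$$
This holds for $i=1$. Suppose it holds for $i$, and condition on a value of $h_i$. The posterior $z$ after visit $i$ satisfies $Ez\le\hat x$. Use the decoy rule with probability $\delta$, independently of $z$, and put
$$g(\delta)=E\big[(\tau^{s(z)}z-\hat x)\,\mathbf 1\{\text{lag}>k\}\big].$$
The function $g$ is affine, and (4) gives $g(1)\le\tau^\ell(Ez)-\hat x\le0$. Choose the least $\delta\in[0,1]$ with $g(\delta)\le0$. A lag above $k$ equals $s(z)$, and a lag at most $k$ equals $m(z)$. Hence (5) holds for $i+1$.

*Incentives.* By (5), recommendations of P1 are followed. Rests have belief above $\hat x$ except possibly when $\delta>0$, the lag exceeds $k$, and the rest is among the first $k$. If $\delta>0$, then $g(\delta)=0$, so (4) gives
$$E[\tau^\ell z\mid h_i,\ \text{lag}>k]\ge\hat x.$$
Since $\tau$ is affine and maps $[0,\hat x]$ into $[0,\hat x)$, the same inequality holds for $\tau^jz$ with $j\le k$. Summing over $i$ and $h_i$, the inequalities of Definition 1 hold for the totals up to visit $M+1$, for every $M$.

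*Cost.* Consider a segment consisting of $n-1$ rests and the visit that ends them. Let $y$ be $C$ times the belief at that visit. The segment has cost $K=n-1+y$, and its regret $\Gamma$ is at most $k$. Under the plain rule we claim that $\Gamma\le kK/\ell$:

- If $n=1$, then $\Gamma=0$.
- If $2\le n=m(z)\le\ell$, then $K\le\ell$. The last rest has regret at most $y$ by Proposition 3(3). So $\Gamma\le K-1\le kK/\ell$.
- Otherwise, either $n>\ell$, or $n=\ell<m(z)$ and $y>1$. In both cases $K\ge\ell$.

The decoy rule is used only when $\delta>0$. Then $E[y\mid h_i,\text{lag}>k]=1$, so these segments have mean cost at least $\ell$, and the claim holds for them in expectation.

Expected total regret is therefore at most $k/\ell$ times expected total cost. Apply Propositions 3(4) and 1, with $N_M$ the time of visit $M+1$. We obtain a $k$-IC profile with $J\le\ell\gamma$.

**Tightness.** Take noiseless reports, $a=\epsilon^2$, $b=\epsilon$ and $\hat x=\bar x(1-\rho^\ell)$. Corollary 7 below, whose proof does not use this theorem, gives $J_k=1$.

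Consider the policy with lag $T$ after a hazard and lag 1 otherwise. Between successive hazards it pays $T-1+C$, over expected time $T+(1-\tau^T(1))/a$. Take $T=\lceil\epsilon^{-3/2}\rceil$ and let $\epsilon\to0$. Then $aT\to0$, $\tau^T(1)\to0$ and
$$aC=\frac{1-\rho}{1-\rho^\ell}\to\frac1\ell .$$
Hence $\limsup J^*\le1/\ell$. ∎

The tight example is a road with rare but severe disruptions. Asymmetry is needed for $k\ge2$, since a symmetric chain has $J^*\ge1/2$ and $J_k\le1$.

## V. The Best Mechanism and the Collapse of Exploration

In this section and the next we assume $\bar x>\hat x$. Define
$$u_n=\tau^n(0),\qquad v_n=\tau^n(1),\qquad \omega=\frac{\hat x(1-\bar x)}{\bar x(1-\hat x)}\in(0,1).$$
Thus $\omega$ is the ratio of the expected gain to the expected loss of an uninformed visit. Also let
$$R(n,d)=\frac{\hat x(1-v_n)-u_d(1-\hat x)}{a}=\frac{\bar x(1-\hat x)}{a}\Big[\omega(1-\rho^n)-(1-\rho^d)\Big]. \tag{6}$$
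If $R(n,d)>0$, then $u_d<\hat x$ and $n>d$. Set
$$W_k=\max_{T:\,R(T,\ell)>0}\ \frac{(1-Ca)\,R(T,\ell)}{T(\hat x-u_\ell)+\ell(v_T-\hat x)+R(T,\ell)}, \tag{7}$$
with $W_k=0$ if no integer $T$ qualifies. The maximum exists because the ratio tends to zero as $T\to\infty$.

**Theorem 6.** *For any report noise, $J_k\ge1-W_k$. For noiseless reports, equality holds. If $W_k>0$, it is attained by the following policy, where $T$ maximises (7):*

1. *After a hazard, use lag $T$.*
2. *After a hazard-free entry, use lag $\ell$ with probability $\delta=\dfrac{v_T-\hat x}{v_T-\hat x+aR(T,\ell)}$, and lag 1 otherwise.*
3. *After any other hazard-free visit, use lag 1.*

*Proof.* The lower bound is proved in Appendix C. If $W_k=0$, always resting attains it. Otherwise put $B=\hat x-u_\ell$, $G=v_T-\hat x$ and $R=R(T,\ell)$. Direct calculation gives
$$Bv_T+Gu_\ell=(B+G)\hat x,\qquad (B+G)(1-\hat x)=G+aR. \tag{8}$$

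Let $k\ge1$. The lags before successive entries form a Markov chain on $\{T,\ell\}$. By (8), its stationary proportions are $B:G$, and entries have mean belief $\hat x$.

Out of $B+G$ entries, on average $aR$ start a run of lag-1 visits, and such a run has mean length $1/a$. So the lags $T,\ell,1$ occur in proportions $B:G:R$. Entries save nothing on average, and each lag-1 visit saves $1-Ca$. Hence $J=1-W_k$.

Conditions (a) and (c) of Proposition 4 hold. So does (b), because lag-1 visits have belief $a<\hat x$, while the rests listed in (b) follow a hazard and have beliefs $v_j>\hat x$.

For $k=0$, count as entries only the visits scheduled by rule 1 or by the $\delta$-branch of rule 2. The cost calculation is unchanged, and $J<1<C\bar x$ gives $0$-IC. ∎

The optimal platform thus places its decoys immediately after finding the path good, and makes them last exactly as long as users can see. Combining Theorem 6 with (6) gives a sharp threshold.

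**Corollary 7.** *If $\rho^{k+1}\le1-\omega$, then $J_k=1$ for any report noise. For noiseless reports,*
$$J_k<1\iff\rho^{k+1}>1-\omega .$$

In the tight example of Theorem 5 we have $\omega<\hat x/\bar x=1-\rho^\ell$, so the first statement applies.

For noiseless reports, the case $k=0$ is the condition for an unconstrained platform to gain from P1. As far as this condition is concerned, a window of length $k$ acts exactly like running the Markov chain $k+1$ times faster.

For example, take $a=b=0.01$, noiseless reports and $c_M=0.4c$. The best saving relative to P2 is about 41% for $k=0$, 39% for $k=1$ and 27% for $k=10$. It is zero for $k\ge54$.

A platform that always knew the state would pay $\bar x$, so $J_k-\bar x$ is the cost of learning.

**Corollary 8.** *Fix $\bar x>\hat x$ and $k$, with noiseless reports. As $\rho\to1$,*
$$J_k-\bar x\sim\bar x\sqrt{2(k+1)(C-1)(1-\bar x)(1-\rho)} .$$

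The proof is in Appendix D.

## VI. Extension of the Threshold to Noisy Reports

With noisy reports, the platform needs several visits to learn the state, and every one of those users must be persuaded. On slowly changing paths this does not move the threshold to first order.

**Proposition 9.** *Fix $p_H>p_L$ and $\bar x>\hat x$, and let $k^*$ be the largest $k$ with $J_k<1$. As $\rho\to1$,*
$$(1-\rho)\,k^*\to\ln\frac1{1-\omega}.$$

The proof is in Appendix E.

## VII. Conclusion

Hiding reports achieves the optimum when past routes are hidden too. If the last $k$ routes are visible, the best possible guarantee is a factor of $k+1$, and decoys achieve it. When the stochastic path is worse on average, a finite window removes the platform's entire benefit. We have determined $J_k$ for every $k$ only for noiseless reports with $\bar x>\hat x$. Its exact value on the other instances, and the PoA with several stochastic paths, remain open.

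## Appendix A: Proof of Proposition 1

Randomising between two steady policies proves convexity. All coordinates are bounded, so compactness reduces to closedness. Note that (1) is unchanged if $x_t$ is replaced by $\mathbf 1\{S_t=H\}$.

Let the profiles of policies $\pi_j$ converge. Choose $n_j\ge j^2$ so that the first $n_j$ epochs of $\pi_j$ reproduce its profile within $1/j$ on words of length at most $j$. For $j=1,2,\dots$, repeat this block $jn_{j+1}$ times, ignoring earlier reports at each restart.

Blocks start at deterministic times and the chain is stationary, so every block has its original law. Words crossing block boundaries, and the last unfinished block, occupy a vanishing fraction of time. The resulting policy has the limiting profile.

For the last claim, fix $M$ and repeat the episode of length $N_M$ forever. Ignore earlier reports at each restart, and insert $P=\lceil\sqrt M\rceil$ rests between episodes. The initial states of the episodes form an irreducible two-state Markov chain, whose stationary probability of $H$ is within $\rho^P$ of $\bar x$.

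Episode lengths are bounded. By the law of large numbers for this chain, the policy is steady, and its profile is the ratio of expected episode totals to expected episode length. For each fixed word, these expectations differ from those in the statement by $O(P+M\rho^P)=o(M)$. Closedness finishes the proof. ∎

## Appendix B: Proof of Proposition 3

We first recall two properties of $V$ from [1], in a form that covers asymmetric chains. The function $V\ge0$ is concave, being an infimum of policy costs that are affine in the initial belief.

It is also nondecreasing. The two possible posteriors and the probability of a hazard are nondecreasing in $x$, and a hazard gives the larger posterior. Hence $z$ is stochastically nondecreasing in $x$. Since $\rho\ge0$, value iteration shows that $V$ and $U(x)=E[V(\tau z)]$ are nondecreasing.

*Part 1.* Jensen's inequality gives $U(x)\le V(\tau x)$. So $Cx\le1$ implies $Q(x,1)\le Q(x,2)$.

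*Part 2.* At belief 0 a visit costs nothing and reveals nothing, so $V(0)=\beta V(a)$. If $x\le\bar x$, then $0\le\tau x-x\le a\le\tau x$. Concavity and monotonicity give
$$V(\tau x)-V(x)\le V(a)-V(0)=(1-\beta)V(a)\le(1-\beta)V(\tau x).$$
Thus $\beta V(\tau x)\le V(x)$. The same is true for $x>\bar x$, since then $\tau x<x$. Hence $r(x,2)=1+\beta V(\tau x)-V(x)\le1$.

*Part 3.* If $x\notin\mathcal X_1$, the regret is zero. Otherwise, using $\tau x\le x$ and $Cx\ge1$,
$$r(x,2)\le1+Q(\tau x,1)-Q(x,1)\le1+C\tau x-Cx\le C\tau x .$$

*Part 4.* Always resting shows that $(1-\beta)V(a)\le1$. By concavity,
$$V(1)-V(0)\le\frac{V(a)-V(0)}a\le\frac1a .$$
Let $r_t$ be the regret at epoch $t$. Summing the definition of $Q$ gives
$$E[\text{total cost}]=E\sum_{t\le N}\big[r_t+(1-\beta)V(x_t)\big]+\beta E[V(x_1)-V(x_{N+1})].$$
Since $r_t\ge0$, this implies $J^*\ge(1-\beta)V(0)$. Therefore $(1-\beta)V(x)\le\gamma$ for all $x$. Substituting this bound proves the claim. ∎

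## Appendix C: Proof of the Lower Bound in Theorem 6

Take any $k$-IC policy. Let $f_n^L$ and $f_n^H$ be the frequencies of visits with lag $n$ whose preceding visit took place in state $L$ and $H$, respectively. We pass to a subsequence of horizons on which all these frequencies converge. Lags above $n$ have frequency at most $1/n$, so no mass is lost in the limit.

Given the state at the preceding visit, the choice of lag is independent of the chain's future. The two kinds of visit therefore find state $H$ with probabilities $u_n$ and $v_n$, whatever the report noise. Lags occupy disjoint time intervals, and changes from $L$ to $H$ and from $H$ to $L$ alternate along the visits. Hence
$$\sum_n n(f_n^L+f_n^H)\le1,\qquad \sum_nf_n^Lu_n=\sum_nf_n^H(1-v_n). \tag{9}$$

Put $\sigma_n=f_n^L(\hat x-u_n)+f_n^H(\hat x-v_n)$, so that $1-J=C\sum_n\sigma_n$. Users can distinguish the lag classes $\{1\},\dots,\{k\}$ and $\{n:n>k\}$. By $k$-IC, the sum of $\sigma_n$ over each class is nonnegative.

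If $a\ge\hat x$, then every $\sigma_n\le0$ and we are done. Otherwise write $W=W_k$ and $\eta=(1-Ca-W)/a\ge0$, and define
$$\phi(n)=C(\hat x-u_n)-Wn-\eta u_n,\qquad \psi(n)=C(\hat x-v_n)-Wn+\eta(1-v_n).$$
The function $\phi$ is nonincreasing and $\phi(1)=0$. By (9),
$$1-J-W\le\sum_n\big[f_n^L\phi(n)+f_n^H\psi(n)\big].$$
We show that each class contributes at most zero to the right side. Let $d$ be its least element.

If $u_d\ge\hat x$, the class constraint forces $f_n^H=0$ throughout the class, because $v_n>\hat x$. The contribution is then nonpositive since $\phi\le0$.

If $u_d<\hat x$, set $B=\hat x-u_d$ and $\nu=-\phi(d)/B\ge0$. Add the nonnegative quantity $\nu\sum\sigma_n$, with the sum taken over the class. The coefficient of $f_n^L$ becomes
$$\phi(n)+\nu(\hat x-u_n)\le\phi(d)+\nu B=0 .$$
With $G=v_n-\hat x$, the coefficient of $f_n^H$, multiplied by $B$, becomes
$$B\psi(n)+G\phi(d)=\eta aR(n,d)-W(nB+dG).$$
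This is nonpositive if $R(n,d)\le0$. If $R(n,d)>0$, then $n>d$, so $d=\ell$. The expression then equals
$$(1-Ca)R(n,\ell)-W\big(nB+\ell G+R(n,\ell)\big),$$
which is nonpositive by (7). ∎

## Appendix D: Proof of Corollary 8

Put $\epsilon=1-\rho$, so that $a=\bar x\epsilon$. Let
$$g=\frac{v_T-\hat x}{\hat x-u_\ell},\qquad \Delta=T-\frac{1-\rho^T}{\epsilon}\ge0.$$
By (8), one minus the ratio in (7) equals
$$J(T)=\frac{T-1+C+kg}{T+(1-v_T)/a+g(\ell-u_\ell/a)} .$$
As $\epsilon\to0$, $g$ is bounded uniformly in $T$, and $\ell-u_\ell/a=O(\epsilon)$. Hence
$$\frac{J(T)}{\bar x}-1=\frac{C-1+kg+(1-\bar x)\Delta+O(\epsilon)}{T-(1-\bar x)\Delta+O(\epsilon)} .$$

This tends to zero only if $T\to\infty$ and $\epsilon T\to0$. In that range $R(T,\ell)>0$ eventually, $g\to C-1$ and $\Delta\sim\epsilon T^2/2$. The expression is then asymptotic to
$$\frac{\ell(C-1)}T+\frac{(1-\bar x)\epsilon T}2 .$$
Minimising over $T$ gives the result. ∎

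## Appendix E: Proof of Proposition 9

Corollary 7 gives the upper bound on $k^*$. For the lower bound, fix $\theta\in(1-\omega,1)$ and let $k$ vary with $\rho$ so that $\rho^\ell\to\theta$. It suffices to show that $J_k<1$ eventually.

Choose $n\to\infty$ with $\rho^n\to1$, and $T>\ell$ with $\rho^T\to0$. The platform makes blocks of $n$ consecutive visits. A block *passes* if its fraction of hazards is below $(p_L+p_H)/2$ and an independent coin of success probability $1-\delta$ succeeds. The lag to the next block is $\ell$ after a pass and $T$ otherwise.

The states at the starts of blocks form an irreducible two-state chain. Its stationary probability $y(\delta)$ of $H$ is continuous in $\delta$, and $y(1)=\bar x>\hat x$.

For $\delta=0$, with probability tending to one, the state is constant within a block and the test identifies it. The transition probabilities from $L$ to $H$ and from $H$ to $L$ therefore tend to $\bar x(1-\theta)$ and $1-\bar x$. Thus
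$$\frac{y(0)}{1-y(0)}\to(1-\theta)\frac{\bar x}{1-\bar x}<\frac{\hat x}{1-\hat x}.$$
For $\rho$ near 1, we can consequently choose $\delta$ with $\tau^{n-1}(y(\delta))=\hat x$.

Consider the epoch at offset $j$ from the start of a block, for $0\le j<n+k$. The word of length $k+1$ seen there depends only on $j$. The probability of $H$ is $\tau^j(y(\delta))$, which increases strictly with $j$. So the $n$ visits and the following $k$ rests all satisfy their incentive constraints. The first visit makes a strict saving, so $J<1$.

All remaining epochs have the word $\mathtt2^{k+1}$. Applying (2) to $w=\mathtt2^k$ gives
$$(1-\rho)\,e(\mathtt2^{k+1})\ge\rho\,e(\mathtt1\mathtt2^k)-e(\mathtt2^k\mathtt1)\ge0 .$$
The policy is therefore $k$-IC. ∎
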